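# Rate-Optimal Row Orders for Count Sketch Kaczmarz on Well-Conditioned Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few Kaczmarz steps can solve a sketched system when the rows may be used in any order. Take a consistent system in $n$ unknowns whose matrix is well conditioned and is either Gaussian or has small leverage scores. Count sketch it once to $d\ge C_0n$ rows, with $C_0$ a large constant and $d$ polynomial in $n$. With high probability, from every start there is an order in which ordinary single-row projections reduce the error by a factor $\varepsilon$ in $O(n\log\log(1/\varepsilon)+n\log(1/\varepsilon)/\log n)$ steps. For Gaussian systems with a random solution, this is optimal up to a constant once $\varepsilon\le n^{-\log\log n}$. On a Gaussian system with one column scaled by a constant and $d=O(n)$, greedy rules need $\Omega(n\log(1/\varepsilon))$ steps from a cone of starts. Computing our order involves solving the sketched system, so the results concern iteration counts and not running time.

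**Keywords.** Kaczmarz, count sketch, row ordering, optimal convergence rate

## 1. Introduction

Let

$$Ax=b \tag{1}$$

be a consistent system, where $A\in\mathbb R^{m\times n}$ has full column rank and $m\gg n$, and let $x_\star$ be its solution. At each step the Kaczmarz method [1] chooses a row $A^{(i)}$ and sets

$$x_{k+1}=x_k+\frac{b_i-A^{(i)}x_k}{\|A^{(i)}\|^2}(A^{(i)})^T .$$

In 2009, Strohmer and Vershynin [2] analyzed a random choice of the row. On well-conditioned systems it reduces the error by a factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ steps. Many greedy rules followed, among them the greedy randomized rule (GRK) [3], the maximal weighted residual rule (MWRK) [4, 5] and the two-row rule 2GSK [6]. In 2021, Zhang and Li [7] made greedy selection cheaper by count sketching (1) to $d$ rows, and they observed that the number of steps then rises. In 2023, Wang and Zhang [8] proposed two-row and block rules to bring that number down.

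This raises the question of how far row selection alone can reduce the number of steps. A logarithmic gain is known when the rows are independent of the iterate, for instance when a new Gaussian sketch is drawn at each step [9, 10]. For a fixed set of $d$ unit rows, however, some unit vector has all its residuals below $C\sqrt{\log(1+d/n)/n}$ [11]. Hence no estimate that treats each step separately can give a bound better than order $n\log(1/\varepsilon)/\log(1+d/n)$. The multi-step analysis of Nutini et al. [5] relies on exactly orthogonal rows, which Gaussian matrices do not have.

In this paper we show that this barrier is not a limit of the method. The following statements hold with high probability, for bounded condition number and $d$ at most polynomial in $n$.

- **Upper bound (Theorem 3.2).** If $A$ is Gaussian or has small leverage scores, and $d\ge C_0n$, then from every start some order needs only $O(n\log\log(1/\varepsilon)+n\log(1/\varepsilon)/\log n)$ steps. So the error falls doubly exponentially in $k/n$ until it reaches $1/n$.
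- **Optimality (Corollary 4.2).** For Gaussian rows and a Gaussian initial error, no order improves on this by more than a constant factor when $\varepsilon\le n^{-\log\log n}$.
- **Greedy rules are slower (Theorem 4.3).** For a Gaussian matrix with one column scaled by a constant, $d=O(n)$, and a cone of starts, greedy one-row and two-row rules need $\Omega(n\log(1/\varepsilon))$ steps.

The idea is to control the length of a projection through its timing. We first steer the error close to a combination of very few rows. Removing that combination is cheap, and it makes the residuals of many other rows pass slowly through zero. Each of those rows is used at the moment when its residual equals the coefficient we want for it.

The use of triangular parts of Gram matrices to analyze sweeps is familiar from Oswald and Zhou [12]. The flat expansions in Lemma 3.4 are the Kashin representations of Lyubarskii and Vershynin [13]. Non-greedy sequences chosen with knowledge of the target have also been studied in machine teaching [14].

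Section 2 describes the models and the probabilistic tools. Section 3 gives the algorithm and its convergence, and Section 4 gives the lower bounds. Two examples follow in Section 5, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\kappa\ge1$ is fixed, $n$ is large, and $d$ is at most a fixed power of $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change from line to line.

**Definition 2.1** A count sketch [15] is a matrix $\mathbf S\in\mathbb R^{d\times m}$ with independent columns. Each column has one nonzero entry, which is a uniform random sign in an independent uniform position, called its bucket.

We discard the zero rows of $\mathbf SA$, let $d$ count the remaining ones, and normalize them to unit vectors $a_1,\dots,a_d$. The error $e_k=x_k-x_\star$ then obeys

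$$e_{k+1}=e_k-\langle a_{i_k},e_k\rangle a_{i_k}. \tag{2}$$

An *order* is any sequence $i_0,i_1,\dots$, with repetitions allowed.

**Definition 2.2** The rows are *$\kappa$-regular* if $a_i=g_i/\|g_i\|$, where the vectors $g_i=B_i\omega_i$ are independent and the $B_i$ are fixed matrices. Each $\Sigma_i=B_iB_i^T$ must have trace one and condition number at most $\kappa^2$. In addition, one of the following must hold:

- every $\omega_i$ is a standard Gaussian vector (the *Gaussian case*);
- every $\omega_i$ consists of independent random signs, and $v^T\Sigma_i^{-1}v\le n^{-1/10}$ for each column $v$ of $B_i$.

A dense Gaussian sketch of any matrix with condition number at most $\kappa$ belongs to the Gaussian case. For count sketches we have the following.

**Lemma 2.3** (i) Let $A$ have independent $N(0,\Sigma)$ rows with $\operatorname{cond}(\Sigma)\le\kappa^2$. Given $\mathbf S$, the rows of $\mathbf SA$ are $\kappa$-regular and Gaussian.

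(ii) Let $A$ be fixed, with condition number at most $\kappa$ and leverage scores at most $n^{-1/10}/(2d)$. W.h.p. the buckets are such that, given them, the rows of $\mathbf SA$ are $2\kappa$-regular.

**Proof.** In (i), the rows are signed sums over disjoint sets of independent Gaussian rows. For (ii), write $A=UX$ with $U^TU=I$. Let $W_i$ be the sum of $u_ju_j^T$ over the rows $u_j^T$ of $U$ in bucket $i$. The matrix Chernoff inequality [16] gives $I/(2d)\preceq W_i\preceq3I/(2d)$ for all $i$, except with probability $2nd\exp(-cn^{1/10})$. Then $\Sigma_i$ is proportional to $X^TW_iX$, and $v^T\Sigma_i^{-1}v=u_j^TW_i^{-1}u_j\le n^{-1/10}$. □

**Lemma 2.4** For $\kappa$-regular rows, the following hold.

(a) For every unit vector $x$ and every $t>0$,

$$\mathbb P\Big(\Big|\,\big\|\textstyle\sum_i x_ig_i\big\|^2-1\Big|>t\Big)\le2\exp(-cn\min\{t,t^2\}).$$

(b) If $Y$ is an intersection of two half-spaces, then $\mathbb P(g_i\in Y)$ is within $Cn^{-1/20}$ of the $N(0,\Sigma_i)$ measure of $Y$.

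(c) Fix $p\ge n$ of the rows. W.h.p., for all such $Y$ simultaneously, the fraction of these $g_i$ lying in $Y$ is within $C\sqrt{n/p}$ of its expectation. Here $C$ is absolute.

**Proof.** Part (a) is the Hanson–Wright inequality [17], since $\sum x_i^2\Sigma_i$ has trace one and norm at most $\kappa^2/n$. Part (b) is the Berry–Esseen bound for convex sets [18] in dimension at most two. After whitening, the summands have norms at most $n^{-1/20}$, and their squared norms sum to at most two. Part (c) is the Vapnik–Chervonenkis inequality [17] for a class of dimension $O(n)$. Its proof by symmetrization and bounded differences does not need identical distributions. □

By (a), w.h.p. $1/2\le\|g_i\|\le2$ for all $i$. We intersect all later events with this one.

## 3. The timed count sketch Kaczmarz algorithm

The algorithm has two parameters depending only on $\kappa$: a large integer $\gamma$ and a small number $\delta_1>0$. Put $N=\lfloor\sqrt n\rfloor$ and $R=\lceil\log_2n\rceil$. Reserve a set $F$ of $\gamma n$ rows and groups $J_1,\dots,J_R$ of $2N$ rows each, all disjoint. Set $J_{l+R}=J_l$ and define

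$$\delta_{l+1}=\max\{\delta_l^{41/40},\,n^{-1/10}\},\qquad \rho_l=\delta_l^{1/40},\qquad H_l=\frac1{\sqrt N}\sum_{j\in J_l}a_j+\rho_lH_{l+1}. \tag{3}$$

We take $\delta_1$ so small that $\rho_l\le1/10$ for all $l$. Then (3) defines $H_l$ as a convergent series.

At stage $l$, write $J_l=\{j_1,\dots,j_{2N}\}$ and consider the path

$$H_l(t)=H_l-\frac1{\sqrt N}\sum_{s\le t}a_{j_s},\qquad 0\le t\le2N,$$

which ends at $\rho_lH_{l+1}$. Also put

$$Q=\lfloor\delta_l^{-1/3}\rfloor,\qquad \tau=\delta_l^{2/3},\qquad t_p=\lfloor pN/Q\rfloor\quad(0\le p\le Q).$$

A row $i\in F$ is *crossing* if the numbers $\langle a_i,H_l(t_p)\rangle$ all have modulus at least $\tau/\sqrt n$, and the first and last have opposite signs. Let $F^l$ be the set of crossing rows. Let $F^l_p$ consist of those whose first sign change in this list occurs between $t_{p-1}$ and $t_p$.

Below, $e$ is the current error, and to *use* a row means to perform one step (2) with it.

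---

**Algorithm 1** The timed count sketch Kaczmarz algorithm

1. Input: $A$, $b$, $x_0$. Form $\mathbf SA$ and $\mathbf Sb$, and normalize the rows.
2. Choose $h=\pm H_1/\|H_1\|$ with $\langle e,h\rangle\ge0$. While the angle between $e$ and $h$ exceeds $\delta_1/4$, use a row with $\langle a_i,e\rangle\ge\|e\|/\sqrt n$ and $\langle a_i,h\rangle\le-1/\sqrt n$. Then set $s_1=\langle e,H_1\rangle/\|H_1\|^2$.
3. **for** $l=1,2,\dots$ **do**

   (a) Expand $f=e/s_l-H_l$ as $\sum_{i\in F^l}\alpha_ia_i$ with $\|\alpha\|_\infty\le C\|f\|/\sqrt n$.

   (b) For $p=1,\dots,Q$, carry out the following *segment*. Set $\phi_p=e/s_l-H_l(t_{p-1})$ and $w_i=\alpha_i-\langle a_i,\phi_p\rangle$ for $i\in F^l_p$. Skip $i$ if $|w_i|>\tau/\sqrt n$. Otherwise let $t(i)\in[t_{p-1},t_p]$ be an integer $t$ minimizing $|\langle a_i,H_l(t)\rangle-w_i|$. Use $j_{t_{p-1}+1},\dots,j_{t_p}$ in order, and insert each unskipped $i$ at the moment when $t(i)$ rows of $J_l$ have been used.

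   (c) Use $j_{N+1},\dots,j_{2N}$. This is segment $Q+1$.

   (d) Use $j_1,\dots,j_{2N}$ once more, and set $s_{l+1}=\rho_ls_l$.
4. **end for**

---

**Remark 3.1** Every update is an unrelaxed projection onto one sketched equation. The selection needs $e$, which can be found from the sketched system in $O(n^3)$ operations, and each stage can be planned in polynomial time. The algorithm therefore shows what row selection can achieve, but it is not a faster solver.

**Theorem 3.2** For every $\kappa$ there are constants $C_0$ and $C$ with the following property. Suppose the rows are $\kappa$-regular and $d\ge C_0n$. Then w.h.p., for every $e_0\ne0$, Algorithm 1 is well defined, and for every $0<\varepsilon\le1/10$,

$$\|e_k\|\le\varepsilon\|e_0\|\qquad\text{whenever}\qquad k\ge Cn\Big(\log\log\frac1\varepsilon+\frac{\log(1/\varepsilon)}{\log n}\Big).$$

The proof uses three lemmas. Let $V_T$ be the matrix with rows $a_i^T$, $i\in T$, and put $q=1/(32\kappa)$. The constant $\gamma$ is chosen first, then $\delta_1$, then $C_0$. In Lemmas 3.3–3.5, the constant $C$ does not depend on $\delta_1$.

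**Lemma 3.3** For suitable $\gamma$, every sufficiently small $\delta_1$, and $C_0$ large enough in terms of $\delta_1$, the following hold w.h.p.

(G1) $\|V_{F'}x\|^2\ge8\|x\|^2$ for all $x$ and all $F'\subset F$ with $|F'|\ge q\gamma n$.

(G2) $\|V_TV_T^T-I\|\le C(|T|/n)^{2/5}$ for every set $T$ of reserved rows.

(G3) At every stage, $|F^l|\ge q\gamma n$ and $|F^l_p|\le CnQ^{-1/2}$ for all $p$.

(G4) For all unit vectors $x,y$ at an angle in $[\delta_1/4,\pi/2]$, some row has $\langle a_i,x\rangle\ge n^{-1/2}$ and $\langle a_i,y\rangle\le-n^{-1/2}$.

**Proof.** The eigenvalues of each $\Sigma_i$ lie in $[1/(\kappa^2n),\kappa^2/n]$.

(G1) By Lemma 2.4(b), there is $\zeta=\zeta(\kappa)>0$ such that $\mathbb P(|\langle g_i,x\rangle|\le2\zeta/\sqrt n)\le q/4$ for every unit $x$. For large $\gamma$, Lemma 2.4(c) shows that each such slab contains at most $q\gamma n/2$ rows of $F$. The other rows of $F'$ contribute at least $q\gamma\zeta^2/2$ to $\|V_{F'}x\|^2$. We fix $\gamma$ so that this is also at least $8$.

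(G2) There are at most $(\gamma+1)n$ reserved rows. For each set $T$ of size $s$, apply Lemma 2.4(a) with $t=K(s/n)^{2/5}$ on a $1/4$-net of the unit sphere of $\mathbb R^T$. This gives at most $\exp(Cs\log(Cn/s))$ events, each of probability at most $2\exp(-cKn(s/n)^{4/5})$. For a large constant $K$, the total over all $s$ tends to zero. So the Gram matrix of the $g_i$, $i\in T$, is within $2t$ of $I$. Its off-diagonal part has norm at most $4t$, and normalizing the rows multiplies this by at most $4$.

(G3) Condition on the rows of $J_1,\dots,J_R$, and assume the bound in (G2) for sets of those rows. Their Gram matrix is then $I+o(1)$, so

$$1.2\le\|H_l\|\le1.6,\qquad 0.8\le\|H_l(t)\|\le1.6\quad(t\le N),\qquad \|H_l(t_p)-H_l(t_{p-1})\|\le2Q^{-1/2}. \tag{4}$$

The vectors $H_l(0)$ and $H_l(N)$ lie within $0.16$ of two vectors with norms $\sqrt2+o(1)$ and $1+o(1)$ at angle $\pi/4+o(1)$. Hence their own angle is at least $\pi/8$.

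Under $N(0,\Sigma_i)$, the inner products with two vectors at angle $\theta$ have opposite signs with probability between $\theta/(\kappa\pi)$ and $\kappa\theta/\pi$. Now use Lemma 2.4(b) and $Q\le n^{1/30}$. For $i\in F$, the conditions

$$\langle g_i,H_l(0)\rangle\langle g_i,H_l(N)\rangle<0,\qquad |\langle g_i,H_l(t_p)\rangle|\ge2\tau/\sqrt n\quad(0\le p\le Q)$$

hold with probability at least

$$\frac1{8\kappa}-CQ(\tau+n^{-1/20})\ge\frac1{8\kappa}-C\delta_1^{1/3}-o(1)\ge2q .$$

These conditions imply that $i$ is crossing. Similarly, a sign change between $t_{p-1}$ and $t_p$ has probability at most $CQ^{-1/2}$.

The rows of $F$ are independent. By Hoeffding's inequality, each count in (G3) fails with probability at most $\exp(-n^{9/10})$. There are only $O(\log n)$ distinct stages, because $\delta_l$ is constant after $O(\log\log n)$ stages and $H_l$ is periodic from then on. A union bound proves (G3).

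(G4) The covariance matrix of $\sqrt n(\langle g_i,x\rangle,\langle g_i,y\rangle)$ has eigenvalues in $[\kappa^{-2}(1-\cos(\delta_1/4)),2\kappa^2]$. By Lemma 2.4(b), this vector lies in $[2,\infty)\times(-\infty,-2]$ with probability bounded below in terms of $\kappa$ and $\delta_1$. Apply Lemma 2.4(c) with $C_0$ large. □

From here to the end of the section the argument is deterministic, and we assume (G1)–(G4).

**Lemma 3.4** (i) For any ordering of a set $T$ of reserved rows, the strictly lower triangular part $L_T$ of $V_TV_T^T$ satisfies $\|L_T\|\le C(|T|/n)^{2/5}$.

(ii) Every vector $f$ has an expansion $f=\sum_{i\in F^l}\alpha_ia_i$ with $\|\alpha\|_\infty\le C\|f\|/\sqrt n$.

**Proof.** (i) Split $T$ into halves. The off-diagonal block is bounded by (G2), and the block-diagonal part has the larger of the norms of its two blocks. Repeating the split gives the bound $\sum_{2^j<2|T|}C(2^j/n)^{2/5}$, which is a geometric sum.

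(ii) By (G1) and (G3), the minimum-norm expansion of $f$ has coefficient norm at most $\|f\|/\sqrt8$. Let $T$ index its coefficients that exceed $K\|f\|/\sqrt n$ in modulus. Then $|T|\le n/(8K^2)$, so for a large constant $K$, (G2) gives $\|V_T\|^2\le2$. The terms indexed by $T$ therefore sum to a vector of norm at most $\|f\|/2$. Keep the other terms and repeat the procedure on this vector. After $\lceil\log_2n\rceil$ rounds, keep all terms. The resulting coefficients are at most $(2K+1)\|f\|/\sqrt n$. □

**Lemma 3.5** Let $\delta_1$ be small enough. If stage $l$ starts from $e=s_l(H_l+f)$ with $\|f\|\le\delta_l$, then it ends at $s_{l+1}(H_{l+1}+f^+)$ with $\|f^+\|\le\delta_{l+1}$. The stage takes at most $\gamma n+4N$ steps.

**Proof.** The step count is clear. By homogeneity take $s_l=1$. Write $\delta=\delta_l$, $J=J_l$ and $H(t)=H_l(t)$. Recall that $\delta\ge n^{-1/10}$ and $\|\alpha\|\le C\delta$.

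*Step 1: two small errors.* Put $\xi_t=\langle a_{j_t},H(t)\rangle$. Then

$$\xi=N^{-1/2}L_J^T\mathbf 1+\rho_lV_JH_{l+1}.$$

By (3), $\rho_lH_{l+1}$ is a combination of rows from the other $R-1$ groups, with coefficient norm at most one, plus a vector of norm at most $2\cdot10^{-R}$. So (G2) and Lemma 3.4(i) give

$$\|\rho_lV_JH_{l+1}\|\le n^{-1/6}\le\delta^{3/2},\qquad \|L_J\|\le Cn^{-1/5},\qquad \|\xi\|\le2\delta^{3/2}. \tag{5}$$

Let $\mathcal I\subset F^l$ be the set of unskipped rows, and put $\eta_i=\langle a_i,H(t(i))\rangle-w_i$ for $i\in\mathcal I$. If $i\in F^l_p\cap\mathcal I$, then $w_i$ lies between $\langle a_i,H(t_{p-1})\rangle$ and $\langle a_i,H(t_p)\rangle$. By (G2) for pairs of rows, $\langle a_i,H(t)\rangle$ changes by at most $Cn^{-2/5}N^{-1/2}$ when $t$ increases by one. Hence

$$|\eta_i|\le Cn^{-13/20},\qquad \|\eta\|\le Cn^{-3/20}\le C\delta^{3/2}. \tag{6}$$

*Step 2: the coefficients.* In parts (b) and (c) of the stage, each row is used at most once. Write the current error as $H(t)+\phi$, where $t$ is the number of rows of $J$ used so far. Initially $\phi=f$. Using row $i$ replaces $\phi$ by $\phi-u_ia_i$, where

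$$u_{j_t}=\xi_t+\langle a_{j_t},\phi\rangle,\qquad u_i=\langle a_i,H(t(i))\rangle+\langle a_i,\phi\rangle\quad(i\in\mathcal I). \tag{7}$$

The first formula holds because $H(t-1)-H(t)$ is a multiple of $a_{j_t}$, which the projection removes.

For $i\in F^l_p\cap\mathcal I$, the vector $\phi$ in (7) equals $\phi_p$ minus the updates made earlier in segment $p$. By the definition of $w_i$,

$$u_i=\alpha_i+\eta_i-\sum_{j}\langle a_i,a_j\rangle u_j ,$$

where $j$ runs over the rows preceding $i$ in segment $p$. By (G3), a segment has at most $CnQ^{-1/2}$ rows. By Lemma 3.4(i), its triangular Gram matrix has norm at most $CQ^{-1/5}\le C\delta^{1/15}$. Different segments involve disjoint coordinates of $u$, so

$$\|u_{\mathcal I}-\alpha_{\mathcal I}\|\le C\delta^{3/2}+C\delta^{1/15}\|u\|. \tag{8}$$

Next apply Lemma 3.4(i) to all the rows used, in their order of use. The first formula in (7) gives

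$$\|u_J\|\le\|\xi\|+\|V_Jf\|+C\|u_{\mathcal I}\|+\|L_J\|\,\|u_J\|,$$

and hence $\|u_J\|\le C(\delta+\|u_{\mathcal I}\|)$. Together with (8), this yields $\|u\|\le C\delta+C\delta^{1/15}\|u\|$. For small $\delta_1$ we conclude that

$$\|u\|\le C\delta,\qquad \|u_{\mathcal I}-\alpha_{\mathcal I}\|\le C\delta^{16/15}. \tag{9}$$

*Step 3: the skipped rows.* Set $u_i=0$ for skipped rows, and order $F^l\cup J$ by segments. For $i\in F^l_p$,

$$w_i=\alpha_i-\langle a_i,f\rangle+\sum_{j}\langle a_i,a_j\rangle u_j,$$

where $j$ now runs over the segments before $p$. The matrix in this sum is a submatrix of $L_{F^l\cup J}$ with its diagonal blocks removed, so its norm is at most $2\|L_{F^l\cup J}\|\le C$. Therefore $\|w\|\le C\delta$, and at most $C\delta^2n/\tau^2$ rows are skipped. Since $\|\alpha\|_\infty\le C\delta/\sqrt n$,

$$\|\alpha_{F^l\setminus\mathcal I}\|\le C\delta^2/\tau=C\delta^{4/3}. \tag{10}$$

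*Step 4: the last sweep.* After part (c), the error is

$$\rho_lH_{l+1}+f_1-V_J^Tu_J,\qquad f_1=\sum_{i\in F^l}(\alpha_i-u_i)a_i .$$

By (9), (10) and (G2), $\|f_1\|\le C\delta^{16/15}$. Part (d) applies the product of projections

$$\Pi=I-V_J^T(I+L_J)^{-1}V_J .$$

We have $\|\Pi f_1\|\le\|f_1\|$, and (5) gives $\|(\Pi-I)\rho_lH_{l+1}\|\le C\delta^{3/2}$. Since $V_JV_J^T=I+L_J+L_J^T$,

$$\|\Pi V_J^Tu_J\|=\|V_J^T(I+L_J)^{-1}L_J^Tu_J\|\le Cn^{-1/5}\delta .$$

Thus the final error differs from $\rho_lH_{l+1}$ by at most

$$C\delta^{16/15}\le\delta^{21/20}\le\rho_l\delta_{l+1},$$

provided $\delta_1$ is small enough. □

**Proof of Theorem 3.2.** By (G4), each step in line 2 of Algorithm 1 is possible. Such a step increases $\langle e,h\rangle$ by at least $\|e\|/n$ and does not increase $\|e\|$. So the cosine of the angle between $e$ and $h$ grows by at least $1/n$, and line 2 ends within $n$ steps. By (4), we then have $e=s_1(H_1+f)$ with $|s_1|\le\|e_0\|$ and $\|f\|\le1.6\tan(\delta_1/4)\le\delta_1$.

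By Lemma 3.5, after $l$ stages at most $n+l(\gamma+1)n$ steps have been taken, and

$$\|e\|\le2\rho_1\cdots\rho_l\|e_0\|,\qquad \log\frac1{\rho_l}=\frac1{40}\min\Big\{\Big(\frac{41}{40}\Big)^{l-1}\log\frac1{\delta_1},\ \frac{\log n}{10}\Big\}.$$

For $l\ge C\log\log(1/\varepsilon)$ we have $\rho_l\le\max\{\varepsilon/2,n^{-1/400}\}$. Hence another $\lceil400\log(2/\varepsilon)/\log n\rceil$ stages bring the error below $\varepsilon\|e_0\|$. Since $\|e_k\|$ never increases, the proof is complete. □

## 4. Lower bounds for arbitrary and greedy orders

The first bound is a volume argument. It applies to every order, including orders chosen with knowledge of $x_\star$.

**Theorem 4.1** Let $a_1,\dots,a_d$ be fixed unit vectors with $d,n\ge2$ and $\nu=\min_{i\ne j}|\langle a_i,a_j\rangle|>0$. Let $e_0\sim N(0,I)$. With probability at least $1-3\exp(-n/2)$, every order satisfies

$$\|e_k\|\ge\frac1{10}\Big(\frac\nu d\Big)^{2k/(n-1)}\|e_0\|\qquad\text{for all }k.$$

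**Proof.** Fix a sequence of $k\ge1$ rows. The first projection makes the error a standard Gaussian vector in a hyperplane. Each later projection maps $a_i^\perp$ onto $a_j^\perp$ for some $i,j$. It is the identity if $i=j$, and otherwise its determinant has modulus $|\langle a_i,a_j\rangle|\ge\nu$.

A ball of radius $r$ in $\mathbb R^p$ has volume at most $(2\pi\mathrm e\,r^2/p)^{p/2}$. Bounding the Gaussian density by its maximum gives

$$\mathbb P(\|e_k\|\le2\varepsilon\sqrt n)\le(5\varepsilon)^{n-1}\nu^{-k}.$$

Take $\varepsilon=\frac1{10}(\nu/d)^{2k/(n-1)}$, and sum over the $d^k$ sequences and over $k\ge1$. The total is at most $2^{1-n}$. Finally, $\mathbb P(\|e_0\|>2\sqrt n)\le\exp(-n/2)$. □

**Corollary 4.2** Let the rows be $\kappa$-regular and Gaussian, with $C_0n\le d\le n^K$ for a fixed $K$. Let $e_0\sim N(0,I)$ be independent of them. W.h.p., for every $\varepsilon\le n^{-\log\log n}$, the least number of steps in which any order reaches $\|e_k\|\le\varepsilon\|e_0\|$ is

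$$\Theta\Big(\frac{n\log(1/\varepsilon)}{\log n}\Big),$$

with constants depending on $\kappa$ and $K$.

**Proof.** For $i\ne j$ we have $\mathbb P(|\langle g_i,a_j\rangle|\le2d^{-3})\le C\sqrt n\,d^{-3}$. So w.h.p. $\nu\ge d^{-3}$, and Theorem 4.1 gives the lower bound. For the upper bound, put $y=\log(1/\varepsilon)/\log n\ge\log\log n$. Then $\log\log(1/\varepsilon)=\log y+\log\log n\le2y$, and Theorem 3.2 applies. □

We now turn to greedy rules. Let $M_k=\max_i|\langle a_i,e_k\rangle|$. Call a step *greedy* if it uses a row whose residual has modulus at least $M_k/2$, either alone as in (2) or together with one other row in the additive update

$$e_{k+1}=e_k-\langle a_i,e_k\rangle a_i-\langle a_j,e_k\rangle a_j .$$

This includes MWRK, GRK, and 2GSK applied to normalized rows.

**Theorem 4.3** There are absolute constants $\sigma\in(0,1)$, $\Gamma_0$ and $C$ with the following property. Let the $a_i$ be normalized independent $N(0,\operatorname{diag}(1,\dots,1,\sigma^2))$ vectors, with $\Gamma_0n\le d=O(n)$. W.h.p., for every $e_0$ whose last coordinate has modulus at least $\frac34\|e_0\|$, every sequence of greedy steps satisfies

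$$\|e_k\|\ge\frac15\exp\Big(-\frac{Ck\log(d/n)}n\Big)\|e_0\|\qquad\text{for all }k.$$

**Proof.** All constants in this proof are absolute. Put $\Gamma=d/n$ and $\lambda=\sqrt{\log\Gamma}$, and let $x'$ denote the first $n-1$ coordinates of $x$. The vectors $g_i$ are the rows of $(G,\sigma\omega)/\sqrt{n-1+\sigma^2}$, where $G\in\mathbb R^{d\times(n-1)}$ and $\omega\in\mathbb R^d$ are standard Gaussian.

*Step 1: large residuals.* For $\Gamma_0$ large, the event $\langle g_i,x\rangle\ge\lambda\|x'\|/(2\sqrt n)$ has probability at least $\Gamma^{-1/4}>C\Gamma^{-1/2}$. By Lemma 2.4(c), w.h.p.

$$\max_i|\langle a_i,x\rangle|\ge\frac{\lambda\|x'\|}{4\sqrt n}\qquad\text{for all }x. \tag{11}$$

*Step 2: a vector with small residuals.* By the restricted isometry property of Gaussian matrices [19], w.h.p. $\frac12\|y\|\le\|G^Ty\|/\sqrt n\le2\|y\|$ for all $s$-sparse $y$, where $s=\lfloor cn/\lambda^2\rfloor$. Split an arbitrary $y\in\mathbb R^d$ into groups of $s$ coordinates of decreasing size. The norms of all groups after the first sum to at most $\|y\|_1/\sqrt s$. Hence

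$$\|y\|\le2\|G^Ty\|/\sqrt n+5\|y\|_1/\sqrt s .$$

Also, $\sum_i(|\omega_i|-2\lambda)_+^2$ has mean at most $2d\exp(-2\lambda^2)=2n/\Gamma$ and variance $O(n)$, so w.h.p. it is at most $n/4$. Therefore

$$|\langle y,\omega\rangle|\le2\lambda\|y\|_1+\tfrac12\sqrt n\,\|y\|\le C\lambda\|y\|_1+\|G^Ty\|\qquad\text{for all }y .$$

Comparing support functions, we find $z$ with $\|z\|\le1$ and $\|\omega+Gz\|_\infty\le C\lambda$. So $v=(\sigma z,1)$ satisfies

$$2\max_i|\langle a_i,v\rangle|\le\beta:=C_1\sigma\lambda/\sqrt n ,$$

where $C_1\ge1$ does not depend on $\sigma$. Fix $\sigma=1/(192C_1)$.

*Step 3: an invariant cone.* Put $y_k=\langle e_k,v\rangle$ and $r_k^2=\|e_k\|^2-\|e_{k+1}\|^2$, with $r_k\ge0$. W.h.p. $|\langle a_i,a_j\rangle|\le1/2$ for all $i\ne j$. Then $r_k^2$ is at least half the sum of the squared residuals of the rows used in step $k$. Consequently,

$$r_k\ge M_k/3,\qquad |y_{k+1}-y_k|\le\beta r_k .$$

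Changing the sign of $e_0$ if necessary, we have $\|e_0\|\le2y_0$. We claim that $\|e_k\|\le2y_k$ for all $k$. Suppose this holds for $k$. Then $r_k\le2y_k$, so $y_k-\beta r_k>0$.

If $r_k\ge8\beta y_k$, then

$$4y_{k+1}^2\ge4y_k^2-8\beta y_kr_k\ge\|e_k\|^2-r_k^2=\|e_{k+1}\|^2 .$$

If $r_k<8\beta y_k$, then (11) gives $\|e_k'\|\le96C_1\sigma y_k=y_k/2$. The last coordinate of $e_k$ therefore has modulus at most $3y_k/2$, and

$$\|e_{k+1}\|^2\le\tfrac52y_k^2\le4(1-8\beta^2)^2y_k^2\le4y_{k+1}^2 .$$

This proves the claim.

*Step 4: slow decay.* By the Cauchy–Schwarz inequality,

$$y_{k+j}\ge y_k-\beta\sqrt j\,\|e_k\|\ge(1-2\beta\sqrt j)\,y_k .$$

So $y_k$ loses at most half its value in any $\lfloor1/(16\beta^2)\rfloor\ge cn/\log\Gamma$ steps. The theorem follows from $y_0\ge\|e_0\|/2$ and $\|e_k\|\ge y_k/\|v\|$. □

## 5. Examples

**Example 5.1** Take the random test problem of [7, 8], in which $A$ and $x_\star$ have independent standard Gaussian entries and $x_0=0$. Let $m$ be polynomial in $n$, and use a count sketch with between $2C_0n$ and $m$ buckets. W.h.p. at least half of the buckets are nonempty. Corollary 4.2 then applies both before and after sketching. For $\varepsilon\le n^{-\log\log n}$, the sketch therefore changes the optimal number of steps by at most a constant factor.

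Now multiply the last column of $A$ by $\sigma$, take $d$ to be a large constant multiple of $n$, and choose $x_\star$ in the cone of Theorem 4.3. To reach $\varepsilon=1/n$, greedy rules need $\Omega(n\log n)$ steps, while Algorithm 1 needs $O(n\log\log n)$. As $\varepsilon\to0$, the ratio of the two counts is at least $c\log n$.

**Example 5.2** A count sketch can also *lower* the optimal number of steps. Let $n$ be even. In each of $n/2$ orthogonal coordinate planes, take three unit vectors at mutual angles $2\pi/3$. Repeat all these rows equally often, so that $m\ge2dn^{11/10}$, where $d=\lceil C_0n\rceil$ and $C_0$ is the constant for $\kappa=2$. The resulting matrix $A$ has condition number one and leverage scores $n/m$.

Let $e_0\sim N(0,I)$. Let $\zeta_p$ be the distance from its component in plane $p$ to the nearest of the three row lines. The first projection in that plane leaves a component of length at least $\zeta_p$, and each later one keeps at least half of it. If plane $p$ is used $k_p$ times among the first $k$ steps, then w.h.p.

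$$\|e_k\|^2\ge\sum_p\zeta_p^2\,4^{-k_p}\ge\frac n2\Big(\prod_p\zeta_p^2\Big)^{2/n}4^{-2k/n}\ge c\,16^{-k/n}\|e_0\|^2 .$$

Here we used the arithmetic–geometric mean inequality and the law of large numbers for $\log\zeta_p$.

So for small $\varepsilon$, every order on the original system needs $\Omega(n\log(1/\varepsilon))$ steps. After one count sketch, Lemma 2.3(ii) and Theorem 3.2 give an order that is faster by a factor of at least $c\log n$ as $\varepsilon\to0$.

## 6. Conclusion

For well-conditioned Gaussian systems of polynomial size with a random solution, sketched to a sufficiently large multiple of $n$ rows, the best order of single-row projections needs $\Theta(n\log(1/\varepsilon)/\log n)$ steps once $\varepsilon\le n^{-\log\log n}$. The upper bound also holds for count sketches of well-conditioned matrices with small leverage scores. On a Gaussian system with one scaled column and $O(n)$ sketched rows, greedy rules miss this rate by a factor of at least $c\log n$ from a cone of starts.

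Several questions remain open. We do not know whether the term $n\log\log(1/\varepsilon)$ is necessary. Our constant $C_0$ is large, so the theorem does not cover sketch sizes such as $d=10n$. Theorem 4.3 does not address isotropic matrices or random starts. Finally, we do not know whether a rule that sees only the residuals can attain the optimal rate.
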